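# A SHORT PROOF OF CONSISTENCY FOR THE RECURSIVE ESTIMATE OF A MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Tokdar, Martin and Ghosh [*Ann. Statist.* **37** (2009) 2502–2522] showed that Newton's recursive estimate of a mixing distribution is strongly consistent. We give a short proof of their theorem that uses no martingale convergence theorem. One inequality in expectation shows that the weighted Kullback–Leibler errors of the fitted mixture are summable. The error can never rise by much more than the current weight, and this forces it to zero. The same argument identifies exactly which initial guesses lead to consistency. We also deduce almost sure consistency of the permutation-averaged estimate.

**1. Introduction.** In a mixture model, the distribution of a latent variable has to be recovered from noisy observations of it. Let $p(\cdot|\theta)$, $\theta\in\Theta$, be known probability densities with respect to a $\sigma$-finite measure $\nu$ on $\mathcal X$. For a probability measure $G$ on $\Theta$, put

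$$p_G(x)=\int_\Theta p(x|\theta)\,G(d\theta). \tag{1}$$

The data $X_1,X_2,\ldots$ are i.i.d. with density $p=p_F$, where the unknown $F$ has a density $f$ with respect to a $\sigma$-finite measure $\mu$. Newton [8] studied the following estimate of $f$.

RECURSIVE ALGORITHM. Choose a $\mu$-density $f_0$ and weights $w_n\in(0,1)$. Writing $F_n$ for the distribution with density $f_n$, and $p_n=p_{F_n}$, set

$$f_n(\theta)=(1-w_n)f_{n-1}(\theta)+w_n\frac{p(X_n|\theta)f_{n-1}(\theta)}{p_{n-1}(X_n)},\qquad n\ge1. \tag{2}$$

For finite $\Theta$, consistency was proved by Ghosh and Tokdar [4] and by Martin and Ghosh [6]. The general theorem is due to Tokdar, Martin and Ghosh [12]. Their proof concerns the Kullback–Leibler (KL) divergences

$$K_n=K(f,f_n)=\int f\log(f/f_n)\,d\mu,\qquad K_n^*=K(p,p_n)=\int p\log(p/p_n)\,d\nu.$$

Each is expanded into a martingale, a drift and a remainder, and the six resulting series are shown to converge. The first expansion gives $K_n^*\to0$ along a subsequence, and the second shows that $K_n^*$ has a limit. A tightness argument then yields $F_n\to F$.

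The later treatments known to us also expand $K_n^*$ and appeal to martingale convergence, usually in the form given by Robbins and Siegmund [10], before identifying the limit by a separate argument. These include Martin and Tokdar [7] on misspecified models and Lin and Tokdar [5] on regression. Dixit and Martin [3] work with $K_n^*$ under a weaker integrability condition, but only for the weights $w_n=a/(n+1)$ with $a<2/9$.

In this paper we show that no expansion of $K_n^*$ is needed. Since $p_n\ge(1-w_n)p_{n-1}$, the error $K_n^*$ rises by at most $w_n/(1-w_n)$ in one step, whatever the data. This closes the gap between a subsequence and the full sequence. The expansion of $K_n$ is then needed only in expectation. The tightness argument also disappears, because the hypotheses of [12] turn out to force $\Theta$ to be compact.

Several ingredients are borrowed. The use of $K_n$ as a potential comes from [4, 12]. The odds $w_n/(1-w_n)$ appear in the analysis of the same update for online prediction by Orseau, Lattimore and Legg [9]. Lemma 1 is a case of a lemma on real sequences used for subgradient methods by Alber, Iusem and Solodov [1]; we include its proof.

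Section 2 contains the whole proof of the main results of [12], namely their Theorem 2 and Corollary 4. That proof, like the original, takes $K_0<\infty$, a condition not listed in [12] but used in inequality (7) there. Section 3 replaces it by a necessary and sufficient condition on $f_0$. Section 4 treats the permutation average, and Section 5 has some final comments.

**2. Consistency of the recursive estimate.** We take $\Theta$ and $\mathcal X$ to be metric spaces and $p(x|\theta)$ to be jointly measurable. As in [12], the law of $X_1$ is tight, which is automatic when $\mathcal X$ is a Borel subset of a Polish space. The assumptions of [12] are the following:

A1. $\sum_n w_n=\infty$ and $\sum_n w_n^2<\infty$.

A2. If $p_G=p_H$ $\nu$-a.e., then $G=H$.

A3. For every $x$, $p(x|\theta)$ is a bounded continuous function of $\theta$.

A4. Given $\varepsilon>0$ and a compact $\mathcal X_0\subset\mathcal X$, we have $\int_{\mathcal X_0}p(x|\theta)\,\nu(dx)<\varepsilon$ for all $\theta$ outside some compact $\Theta_0\subset\Theta$.

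A5. For some finite $B$ and all $\theta_1,\theta_2,\theta_3\in\Theta$,

$$\int\left(\frac{p(x|\theta_1)}{p(x|\theta_2)}\right)^2p(x|\theta_3)\,\nu(dx)<B.$$

Taking $\theta_3=\theta_1$ in A5 shows that the sampling densities all vanish on the same set, up to null sets. After restricting $\nu$ we may suppose that they, and hence their mixtures, are positive $\nu$-a.e. Jensen's inequality for $t^2$ and $t^{-2}$, followed by Tonelli's theorem, extends A5 to mixtures:

$$\int(p_{G_1}/p_{G_2})^2\,p_{G_3}\,d\nu\le B\qquad\text{for all }G_1,G_2,G_3. \tag{3}$$

In particular, $K(p,p_G)\le\int(p/p_G)\,p\,d\nu\le\sqrt B$ for every $G$.

Put $\gamma_n=w_n/(1-w_n)$. Under A1 we have $\gamma_n/w_n\to1$, so $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The recursion (2) becomes

$$f_n=f_{n-1}\,\frac{1+\gamma_nu_n}{1+\gamma_n},\qquad u_n(\theta)=\frac{p(X_n|\theta)}{p_{n-1}(X_n)}. \tag{4}$$

Since $u_n\ge0$, we have $f_n\ge e^{-\gamma_n}f_{n-1}$, and hence $p_n\ge e^{-\gamma_n}p_{n-1}$. Therefore

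$$K_n\le K_{n-1}+\gamma_n\qquad\text{and}\qquad K_n^*\le K_{n-1}^*+\gamma_n. \tag{5}$$

The second of these bounds will be used through the following fact.

LEMMA 1. *Assume* A1. *If nonnegative numbers $a_n$ satisfy $a_n\le a_{n-1}+\gamma_n$ and $\sum\gamma_na_{n-1}<\infty$, then $a_n\to0$.*

PROOF. Squaring the first inequality and telescoping gives

$$\sup_{n\ge m}a_n^2\le a_m^2+\sum_{i>m}(2\gamma_ia_{i-1}+\gamma_i^2).$$

The last term is the tail of a convergent series. Also $\liminf a_m=0$, because $\sum\gamma_n=\infty$. So the right side tends to zero along a subsequence of $m$. □

THEOREM 2. *Under* A1 *and* A5, *if $K_0<\infty$, then $K_n^*\to0$ a.s.*

PROOF. By (5), each $K_n$ is a bounded random variable. Applying $t-t^2/2\le\log(1+t)\le t$, $t\ge0$, to (4) gives

$$K_n\le K_{n-1}-\gamma_n\int(u_n-1)f\,d\mu+\frac{\gamma_n^2}{2}\int u_n^2f\,d\mu. \tag{6}$$

Condition on $\mathscr F_{n-1}=\sigma(X_1,\ldots,X_{n-1})$. The first integral equals $p(X_n)/p_{n-1}(X_n)-1$. Since $t-1\ge\log t$, its conditional mean is

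$$\int(p/p_{n-1}-1)\,p\,d\nu\ge K_{n-1}^*.$$

The second integral has conditional mean at most $B$, by (3) with $(G_1,G_2,G_3)=(\delta_\theta,F_{n-1},F)$. Thus

$$\mathbb E[K_n|\mathscr F_{n-1}]\le K_{n-1}-\gamma_nK_{n-1}^*+B\gamma_n^2/2. \tag{7}$$

Take expectations, sum over $n$ and use $K_n\ge0$ to obtain

$$\mathbb E\sum_{n\ge1}\gamma_nK_{n-1}^*\le K_0+\frac B2\sum_{n\ge1}\gamma_n^2<\infty. \tag{8}$$

The series on the left is therefore finite a.s. By (5), Lemma 1 applies to $a_n=K_n^*$ on almost every sample path. □

The passage from mixtures to mixing distributions is deterministic. As in Theorem 3 of [12], we identify subsequential limits, but here their existence comes from compactness of $\Theta$.

THEOREM 3. *Under* A2–A5, *$\Theta$ is compact, and $K(p,p_{G_n})\to0$ implies $G_n\to F$ weakly.*

PROOF. Choose a compact $\mathcal X_0$ with $\int_{\mathcal X_0}p\,d\nu\ge1/2$. By the Cauchy–Schwarz inequality and (3) with $(F,\delta_\theta,\delta_\theta)$,

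$$\frac14\le\left(\int_{\mathcal X_0}p\,d\nu\right)^2\le B\int_{\mathcal X_0}p(x|\theta)\,\nu(dx)\qquad\text{for every }\theta.$$

So A4 with $\varepsilon=1/(4B)$ can hold only with $\Theta_0=\Theta$. Hence $\Theta$ is compact, and so is the space of probability measures on it.

Let $G$ be the weak limit of a subsequence of $G_n$. By A3, $p_{G_n}\to p_G$ pointwise along this subsequence. Fatou's lemma, applied to the nonnegative functions $p\log(p/p_{G_n})-p+p_{G_n}$, gives $K(p,p_G)=0$. By A2, $G=F$. □

Together, Theorems 2 and 3 give the consistency theorem of [12].

COROLLARY 4. *Under* A1–A5, *if $K_0<\infty$, then almost surely $F_n\to F$ weakly.*

REMARK 5. Theorem 1 of [12] also asserts that $K_n$ converges a.s. We have not needed this. It follows from (7), which makes $K_n+(B/2)\sum_{i>n}\gamma_i^2$ a nonnegative supermartingale.

**3. Starting from an arbitrary guess.** Some condition on $f_0$ is unavoidable, since $f_n$ vanishes wherever $f_0$ does. Indeed, $F_n\ll F_0$, so

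$$K_n^*\ge\kappa:=\inf\{K(p,p_G):G\ll F_0\}.$$

We now show that this is the only obstruction. Convergence to an infimum of this kind was first obtained in [7], by martingale methods. Our argument is that of Section 2, with $f$ replaced by an earlier iterate of the algorithm. Comparison with earlier iterates is a familiar device in stochastic gradient descent; see Shamir and Zhang [11].

We need two preliminary facts. First, if $p_{G_k}\to p_G$ $\nu$-a.e., then

$$K(p,p_{G_k})-K(p,p_G)\le\int(p_G/p_{G_k}-1)\,p\,d\nu\to0. \tag{9}$$

The convergence holds because the ratios tend to 1 a.e. and, by (3), are bounded in $L_2(p\,d\nu)$, hence uniformly integrable.

Second, let $g$ be an $\mathscr F_{n-1}$-measurable $\mu$-density with $K(g,f_{n-1})<\infty$, and write $p_g$ for its mixture. The first bound in (5) and inequality (6) hold with $g$ in place of $f$. The first integral in (6) now has conditional mean

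$$\int(p_g/p_{n-1}-1)\,p\,d\nu\ge\int p\log(p_g/p_{n-1})\,d\nu=K_{n-1}^*-K(p,p_g),$$

and that of the second is still at most $B$. Hence

$$\mathbb E[K(g,f_n)|\mathscr F_{n-1}]\le K(g,f_{n-1})-\gamma_n\{K_{n-1}^*-K(p,p_g)\}+B\gamma_n^2/2. \tag{10}$$

THEOREM 6. *Under* A1 *and* A5, *$K_n^*\to\kappa$ a.s. for every $f_0$. In particular, $K_n^*\to0$ a.s. whenever $F\ll F_0$.*

PROOF. Fix $c>\kappa$ and choose $G\ll F_0$ with $K(p,p_G)<c$. Let $G_k$ be $G$ conditioned on $\{dG/dF_0\le k\}$. Then $p_{G_k}\to p_G$ by monotone convergence. By (9), for large $k$ the density $g_*$ of $G_k$ satisfies $K(p,p_{g_*})<c$. Also $K(g_*,f_0)<\infty$, since $g_*/f_0$ is bounded.

Starting from $g_{-1}=g_*$, define for $n\ge0$

$$g_n=\begin{cases}f_n,&\text{if }K_n^*\le c,\\ g_{n-1},&\text{otherwise,}\end{cases}\qquad J_n=K(g_n,f_n),\qquad a_n=(K_n^*-c)_+.$$

Then $g_n$ is $\mathscr F_n$-measurable and $K(p,p_{g_n})\le c$. In either case of the definition,

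$$J_n\le K(g_{n-1},f_n)\qquad\text{and}\qquad K_n^*-K(p,p_{g_n})\ge a_n.$$

In particular, $J_0<\infty$ and $J_n\le J_{n-1}+\gamma_n$, so each $J_n$ is bounded. Now (10) with $g=g_{n-1}$ gives

$$\mathbb E[J_n|\mathscr F_{n-1}]\le J_{n-1}-\gamma_na_{n-1}+B\gamma_n^2/2.$$

Summing as in (8) shows that $\sum\gamma_na_{n-1}<\infty$ a.s. By (5), $a_n\le a_{n-1}+\gamma_n$, so Lemma 1 gives $\limsup K_n^*\le c$ a.s. Let $c$ decrease to $\kappa$ along a sequence. □

COROLLARY 7. *Under* A1–A5, *$F_n\to F$ weakly a.s. if and only if $\operatorname{supp}F\subset\operatorname{supp}F_0$. In that case $K_n^*\to0$ a.s.*

PROOF. Every $F_n$ is carried by the closed set $\operatorname{supp}F_0$, and so is any weak limit. This proves necessity.

For sufficiency, recall that $\Theta$ is compact. Partition $\operatorname{supp}F$ into finitely many Borel sets $D_j$, each inside an open ball $U_j$ of radius $1/k$ centered in $\operatorname{supp}F$. Then $F_0(U_j)>0$. The measures

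$$G_k=\sum_jF(D_j)\,F_0(\cdot\,|U_j)\ll F_0$$

are obtained from $F$ by moving mass a distance of at most $2/k$, so $G_k\to F$ weakly. By A3 and (9), $\kappa=0$. Now apply Theorems 6 and 3. □

**4. Averaging over orderings of the data.** Let $\bar F_n$ be the average of the $n!$ estimates obtained by running (2) on all orderings of $X_1,\ldots,X_n$. In [12], a Rao–Blackwell argument shows that $\bar F_n\to F$ in probability. Combining it with a device of Blackwell and Dubins [2] gives almost sure convergence.

THEOREM 8. *Under* A1–A5, *if $\operatorname{supp}F\subset\operatorname{supp}F_0$, then almost surely $\bar F_n\to F$ weakly.*

PROOF. Let $\mathscr S_n$ consist of the events in $\sigma(X_1,X_2,\ldots)$ that are invariant under permutations of the first $n$ observations. These $\sigma$-algebras decrease to a limit $\mathscr S_\infty$, and conditioning on $\mathscr S_n$ amounts to averaging over the permutations. Put $Z_m=\sup_{n\ge m}K_n^*\le\sqrt B$. By convexity of the KL divergence,

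$$K(p,p_{\bar F_n})\le\mathbb E[K_n^*|\mathscr S_n]\le\mathbb E[Z_m|\mathscr S_n],\qquad n\ge m.$$

By the reverse martingale convergence theorem, the right side tends a.s. to $\mathbb E[Z_m|\mathscr S_\infty]$ as $n\to\infty$. Hence

$$\mathbb E\limsup_nK(p,p_{\bar F_n})\le\mathbb EZ_m\qquad\text{for every }m.$$

By Corollary 7 and bounded convergence, $\mathbb EZ_m\to0$. So $K(p,p_{\bar F_n})\to0$ a.s., and Theorem 3 completes the proof. □

**5. Discussion.** Earlier proofs establish that $K_n^*$ has a limit by showing that it decreases on average, up to summable errors. This calls for a second expansion, a proof that its drift has the right sign, and a martingale theorem. For consistency it is enough that $K_n^*$ cannot increase quickly. That holds on every sample path, simply because the update keeps a fraction $1-w_n$ of the previous estimate. What remains of the probabilistic argument is the computation of the two conditional means leading to (7).

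Lemma 1 gives no rate of convergence, for which we refer to [7]. Theorem 3 also shows that A4 and A5 together confine the consistency theorem to compact $\Theta$. An extension to, say, normal location mixtures over the whole line must therefore weaken A5. Since the bounds (5) use no assumption on the sampling densities, the main task in such an extension would be to find a substitute for (8).
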